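# Robust Bayesian compressed sensing over finite fields: decoupling and exact sparsity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of $N$ symbols of a stationary ergodic source from random linear measurements over a finite field, with both sensing and communication noise. Li, Bassi and Kieffer reached the optimal compression ratio with sensing matrices whose density exceeds a noise-dependent constant. We treat every density for which the mean column weight diverges. Above the optimal ratio, the block error probability equals that of an explicit memoryless channel, up to a vanishing term and an arbitrarily small relative change of the column weight. Below that ratio, it tends to one for every source of positive entropy. It follows that column weight $(1+\delta)\ln N/D$ does as well as a dense matrix, where $D$ is an explicit noise constant that cannot be improved. For Markov sources the exact threshold is $\ln N/(dD)$, where $d$ is a distance parameter of the source and the sensing noise.

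## I. Introduction

In compressed sensing, a structured vector of length $N$ is reconstructed from $M$ linear measurements [2]. In the Bayesian version, the structure is described by a prior distribution [3], and Maximum *A Posteriori* (MAP) decoding minimizes the probability of error.

The finite-field problem arises in sensor networks that use random linear network coding. Quantized readings are combined over $\mathbb F_Q$, and the coding coefficients form the sensing matrix. Sensing noise affects the readings, and communication noise affects their combinations. The fraction $\gamma$ of non-zero coefficients determines the coding overhead, so it should be as small as possible.

Sparse sources were analyzed in [4] and [5]. Li, Bassi and Kieffer [1] considered a stationary ergodic source $\Theta$, noisy readings $x$, and additive communication noise of law $p$. Their main result gives vanishing error when $M/N$ exceeds $\mathcal H(\Theta,x)/(\ln Q-H(p))$, under two further assumptions. Certain conditional typical sets must be disjoint, and $\gamma$ must be a constant larger than $1-e^{-H(p)}$.

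More is known for binary vectors without memory. Any constant density suffices on the binary symmetric channel, and density of order $\ln N/N$ suffices on the erasure channel [6]. Wang, Zhu and Ma [7] extended the constant-density result to Bernoulli sources. For pairwise measurements, exact recovery is governed by a Hellinger-type divergence [8], [9]. Ahn, Lee and Suh [10] found the sharp threshold for binary parities of bounded weight, where $M$ has order $N\ln N$. For growing weight, which is needed when $M=O(N)$, their bounds differ by constant factors in both the column weight and the rate. None of [6]–[10] treats a source with memory seen through sensing noise.

Let $\lambda=\gamma M$ be the mean column weight, and set
$$C=\ln Q-H(p),\qquad D=\frac{Q-\big(\sum_z\sqrt{p(z)}\big)^2}{Q-1}. \tag{1}$$
Let $\Pi_N(s)$ be the MAP error probability when each reading is observed separately, a Poisson($s$) number of times, through the communication noise. Our contributions are the following.

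1. **Decoupling** (Propositions 1 and 3). If $\lambda\to\infty$ and $\lim M/N>\mathcal H(x)/C$, then for every $\delta\in(0,1)$,
$$\Pi_N((1+\delta)\lambda)-o(1)\le P_{\rm e}\le \Pi_N((1-\delta)\lambda)+o(1). \tag{2}$$
This is the main result. It holds for every field, stationary ergodic source, memoryless sensing noise and non-uniform $p$.
2. **Strong converse** (Proposition 2). If $\lambda\to\infty$, $\mathcal H(\Theta)>0$ and $\lim M/N<\mathcal H(\Theta,x)/C$, then $P_{\rm e}\to1$.
3. **Exact thresholds** (Corollary 1). The density assumption of [1] is replaced by $\lambda\ge(1+\delta)\ln N/D$, and the disjointness assumption by a condition that is also necessary. For Markov sources, the critical column weight is $\ln N/(dD)$.

The term "decoupling" comes from Guo and Verdú [11], where it concerns the estimation of individual symbols. Interpolation between a sparse code and a Poisson repetition code was used by Montanari [12] to bound the entropy per symbol. Adding weak side information is also a known device [13]. We use both ideas. Since (2) concerns a block error probability, the total interpolation error must be $o(1)$, for an arbitrary prior. The estimate that achieves this is (14) in Appendix A.

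Section II describes the model. Section III gives the necessary conditions and Section IV the sufficient ones. Section V concludes, and three lemmas are proved in the appendices.

## II. System Model and Problem Setup

The model is that of [1]. Logarithms are natural, $\mathcal H$ denotes an entropy rate, $|v|$ is the Hamming weight of $v$, and $\mathbf 1_j$ is the $j$-th unit vector. "Whp" means with probability tending to one as $N\to\infty$. The field, the source and the noise laws do not depend on $N$.

### A. The source model

The source $(\Theta_n)_{n\in\mathbb Z}$ is stationary and ergodic, with values in $\mathbb F_Q$. The readings $x_n\in\mathbb F_Q$ are obtained through a memoryless kernel $K(\cdot\mid\Theta_n)$. Thus $\omega_n=(\Theta_n,x_n)$ is stationary and ergodic. We write $\Theta,x,\omega$ for the blocks indexed by $1,\dots,N$.

Two words of length $\ell$ are *interchangeable* if, on an event of positive probability, both have positive conditional probability as values of $(\omega_1,\dots,\omega_\ell)$ given $(\omega_n)_{n\notin[1,\ell]}$. The *local distance* $d$ is the least Hamming distance between the $x$-components of two interchangeable words whose $\Theta$-components differ. If there are no such words, $d=\infty$.

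Without sensing noise, $d=1$ whenever $\Theta_0$ is not determined by the other symbols. This includes every non-constant iid source.

Suppose that the source is Markov of order $m\ge1$. Let $\theta\ne\theta'$ be words of equal length and positive probability, with the same first $m$ and last $m$ symbols. Then
$$\#\{j:\ K(\cdot\mid\theta_j)\text{ and }K(\cdot\mid\theta'_j)\text{ have disjoint supports}\}\ge d. \tag{3}$$
Indeed, one can attach readings that agree at all other positions, and the Markov property makes the resulting words interchangeable. If $\mathcal H(\Theta)>0$, such words exist by the pigeonhole principle, so $d<\infty$.

### B. The sensing model

An observation with coefficient vector $a$ is a pair $(a,\,a\cdot x+u)$, where $u\sim p$ is independent of everything else. We assume that $p$ is not uniform, so $C,D>0$. The noiseless case $p(0)=1$ is allowed.

A *row* is an observation whose coefficients are iid, equal to zero with probability $1-\gamma$ and otherwise uniform on $\mathbb F_Q\setminus\{0\}$. The decoder receives $M$ independent rows, written $y=Ax+u$. Throughout,
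$$M/N\to R\in(0,\infty),\qquad 0<\gamma=\gamma_N\le1-1/Q,\qquad k=\gamma N,\qquad \lambda=\gamma M.$$
Put $\beta=1-\gamma Q/(Q-1)$. Each coefficient is zero with probability $\beta$ and uniform on $\mathbb F_Q$ otherwise. Hence
$$a\cdot v\ \sim\ \beta^{|v|}\delta_0+(1-\beta^{|v|})\,\mathrm{Unif}(\mathbb F_Q). \tag{4}$$

A *probe* of coordinate $j$ is an observation with $a=b\mathbf 1_j$, where $b$ is uniform on $\mathbb F_Q\setminus\{0\}$. We use two Poisson data sets:

- $\mathcal S_s$ contains an independent Poisson($s$) number of probes of each coordinate.
- $\mathcal R_s$ contains a Poisson($s/\gamma$) number of rows.

The channel from $x$ to $\mathcal S_s$ is memoryless. Without communication noise, it is the erasure channel with erasure probability $e^{-s}$.

Let $P_t$ be the law of the probes of a coordinate whose value is $t$. For $t\ne t'$, classify each probe $(b,y)$ by $(z,z')=(y-bt,\,y-bt')$. The counts, indexed by $z\ne z'$, are independent Poisson variables. Their means are $sp(z)/(Q-1)$ under $P_t$ and $sp(z')/(Q-1)$ under $P_{t'}$. Therefore
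$$\sqrt{P_tP_{t'}}=e^{-Ds}\widetilde P, \tag{5}$$
where under $\widetilde P$ the counts are independent Poisson variables with means $s\sqrt{p(z)p(z')}/(Q-1)$.

### C. MAP decoding

For data $\mathcal D$, let $\operatorname{err}(\mathcal D)$ be the MAP error probability for the whole block $\Theta$. Define
$$P_{\rm e}=\operatorname{err}(A,y),\qquad \Pi_N(s)=\operatorname{err}(\mathcal S_s),\qquad \Pi_N(\infty)=\operatorname{err}(x).$$
Randomized processing of $\mathcal D$ cannot decrease $\operatorname{err}$. Changing the law of $(\Theta,\mathcal D)$ changes $\operatorname{err}$ by at most the total variation distance.

By (5), maximum-likelihood estimation of one reading from its probes fails with probability at most $Qe^{-Ds}$. Consequently,
$$P_{\rm e}\ge\Pi_N(\infty),\qquad \Pi_N(\infty)\le\Pi_N(s)\le\Pi_N(\infty)+NQe^{-Ds}. \tag{6}$$

The *sparse regime* is $k\to\infty$ with $k=O(\ln N)$. In this regime, put $\rho=k^{-6}$ and define an auxiliary observation $Z$, called a *hint*:

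- If $p$ has full support, $Z=x-\xi$. The $\xi_j$ are iid with a law $\nu$ satisfying $\nu(b)=\rho\,\nu(0)$ for all $b\ne0$.
- If $p$ has a zero, $Z$ is $x$ with each coordinate erased independently with probability $\rho$. In this case we also put $D_0=\Pr\{p(u-b)=0\}>0$, with $u$ and $b$ as in a probe.

The noise in a hint is independent of everything else.

## III. Necessary Conditions for Asymptotic Perfect Recovery

All statements allow both kinds of noise.

**Proposition 1** (Lower bound of $P_{\rm e}$). *If $\lambda\to\infty$, then $P_{\rm e}\ge\Pi_N((1+\delta)\lambda)-o(1)$ for every $\delta>0$.*

*Proof.* When $D\lambda\ge2\ln N$, this follows from (6). Passing to subsequences, we may therefore assume the sparse regime. We use the following lemma, proved in Appendix A.

**Lemma 1** (Exchange of rows and probes). *In the sparse regime, let $s/k$ stay bounded away from $0$ and $\infty$. For every fixed $\varepsilon>0$,*
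$$\operatorname{err}(\mathcal S_{(1+\varepsilon)s})\le\operatorname{err}(\mathcal R_s)+o(1), \tag{7}$$
$$\operatorname{err}(Z,\mathcal R_{(1+\varepsilon)s})\le\operatorname{err}(\mathcal S_s)+o(1). \tag{8}$$

Choose $\varepsilon$ with $(1+\varepsilon)^2=1+\delta$. Whp $\mathcal R_{(1+\varepsilon)\lambda}$ contains at least $M$ rows, so its error probability is at most $P_{\rm e}+o(1)$. Now apply (7). ∎

**Proposition 2** (Necessary conditions). *One has $P_{\rm e}\to1$ in each of the following cases:*

*(a) $\lambda\to\infty$, $\mathcal H(\Theta)>0$ and $RC<\mathcal H(\Theta,x)$;*

*(b) $d<\infty$ and $dD\lambda\le(1-\delta)\ln N$ for some fixed $\delta\in(0,1)$.*

The rate in (a) is that of [1, Prop. 1]. The argument there uses $H(x\mid y,A)\le H(\Theta\mid\hat\Theta)$, which can fail, for example for a constant source with noisy readings. The same example shows that the hypothesis $\mathcal H(\Theta)>0$ cannot be dropped. The proof below does not use that inequality.

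*Proof of (a).* We need an approximate recovery result, proved in Appendix B.

**Lemma 2** (Localization). *Let $k\to\infty$, and take $n$ rows with $n/N\to R'>0$. Put $L(v)=\prod_{i\le n}p(u_i-a_i\cdot v)$, the likelihood of $x+v$, and let $c=DR'/8$.*

*(i) Whp, $L(v)<L(0)$ for all $v$ with $Ne^{-ck}<|v|\le N/\sqrt k$.*

*(ii) Let $\mathcal T$ be a set that contains $x$ whp, with $(\mathcal T,x)$ independent of the $(a_i,u_i)$. If $|\mathcal T|\le e^{Nh}$ for a fixed $h<R'C$, then whp every likelihood maximizer in $\mathcal T$ is within distance $Ne^{-ck}$ of $x$.*

Adding rows cannot increase $P_{\rm e}$. Since $\mathcal H(\Theta)>0$, we may thus assume that, for some $h$,
$$\mathcal H(x\mid\Theta)<h<RC<\mathcal H(\Theta,x).$$
By the Shannon–McMillan–Breiman theorem, $x$ lies whp in $\mathcal T(\Theta)=\{x':\Pr(x'\mid\Theta)\ge e^{-Nh}\}$.

Let $\hat\Theta$ be the MAP estimate, and let $\hat x$ maximize the likelihood over $\mathcal T(\hat\Theta)$, with an arbitrary choice if that set is empty. Form the list of pairs $(\hat\Theta,x')$ with $|x'-\hat x|\le Ne^{-ck}$. It has size $e^{o(N)}$. By Lemma 2 applied to $\mathcal T(\Theta)$, it contains $(\Theta,x)$ with probability at least $1-P_{\rm e}-o(1)$.

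Whp, the realized $(\Theta,x)$ has probability at most $e^{-N(\mathcal H(\Theta,x)-\varepsilon)}$, and the realized $u$ has probability at most $e^{-M(H(p)-\varepsilon)}$. For each $A$, sum over the $Q^M$ values of $y$ and over the list. This gives
$$1-P_{\rm e}\le o(1)+e^{o(N)}Q^Me^{-N(\mathcal H(\Theta,x)-\varepsilon)}e^{-M(H(p)-\varepsilon)},$$
which tends to zero for small $\varepsilon$.

*Proof of (b).* Let $\alpha,\alpha'$ be interchangeable words of length $\ell$ that attain $d$. For some $\eta>0$, the following event has positive probability: a given window contains $\alpha$, and $\alpha'$ has conditional probability greater than $\eta$ given the infinite exterior of the window. By the ergodic theorem, a positive fraction of the windows in $[1,N]$ have this property whp.

Now condition only on the part of the exterior that lies in $[1,N]$. By martingale convergence, this changes the conditional probability by more than $\eta/2$ for only $o(N)$ windows in expectation. Hence there is $c_1>0$ such that whp $\omega$ has at least $c_1N$ disjoint windows $i$ that contain $\alpha$ and satisfy
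$$\Pr(\omega^{(i)})\ge(\eta/2)\Pr(\omega),$$
where $\omega^{(i)}$ is obtained by writing $\alpha'$ in window $i$. Select these windows as a function of $\omega$. Call one of them *good* if the data are at least as likely under $\omega^{(i)}$ as under $\omega$.

Passing to subsequences, we may assume that $\lambda$ is bounded or diverges.

- If $\lambda$ is bounded, take $(A,y)$ as the data. A window is good if its $\ell$ columns vanish. These events are independent, and their probability $(1-\gamma)^{M\ell}$ is bounded away from zero.
- If $\lambda\to\infty$, Proposition 1 lets us take $\mathcal S_s$ as the data, with $s=(1+\delta)\lambda$. Given $\omega$, windows are good independently. Let $\Lambda$ be the log-likelihood ratio on the $d$ changed readings. Under the product of the laws $\widetilde P$, it is symmetric with variance $O(ds)$. By (5) and Jensen's inequality, a window is good with probability
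$$e^{-dDs}\,\widetilde{\mathbb E}\big[e^{-\Lambda/2};\Lambda\ge0\big]\ge\tfrac12e^{-dDs-O(\sqrt{ds})}\ge N^{-1+\delta^2/2}$$
for large $N$.

In both cases, for each fixed $J$, there are whp at least $J$ good windows.

Consider the map $(\omega,\text{data},i)\mapsto(\omega^{(i)},\text{data})$ on triples for which a deterministic MAP decoder is correct and $i$ is good. It is injective. The data determine $\Theta$, the first altered source symbol determines $i$, and restoring $\alpha$ gives $\omega$. Each image has probability at least $\eta/2$ times that of $(\omega,\text{data})$. The probability of correct decoding is therefore at most $2/(J\eta)+o(1)$, and $J$ is arbitrary. ∎

## IV. Sufficient Conditions for Asymptotic Perfect Recovery

### A. Upper Bound of the Error Probability

**Proposition 3** (Upper bound of $P_{\rm e}$). *If $\lambda\to\infty$ and $RC>\mathcal H(x)$, then $P_{\rm e}\le\Pi_N((1-\delta)\lambda)+o(1)$ for every $\delta\in(0,1)$.*

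*Proof.* Choose $\varepsilon>0$ and $h$ such that
$$\mathcal H(x)<h<(1-3\varepsilon)RC,\qquad \frac{1-2\varepsilon}{1+\varepsilon}\ge1-\delta.$$
Whp $x$ belongs to a fixed typical set of size at most $e^{Nh}$. If $k/\ln N$ exceeds a sufficiently large constant, Lemma 2 recovers $x$ exactly whp, and (6) gives the claim. We may thus assume the sparse regime. The next lemma, proved in Appendix C, lets the decoder produce its own hint.

**Lemma 3** (Generation of a hint). *In the sparse regime, suppose that data $\mathcal D$ yield an estimate $\hat x$ with $|\hat x-x|\le Ne^{-ck}$ whp, for a fixed $c>0$. From $\mathcal D$ and $\lfloor\varepsilon M\rfloor$ further rows, one can produce $\widetilde Z$ such that $(\Theta,x,\mathcal D,\widetilde Z)$ is within $o(1)$ of $(\Theta,x,\mathcal D,Z)$ in total variation.*

A Poisson variable of mean $(1-2\varepsilon)M$ lies whp between $(1-3\varepsilon)M$ and $(1-\varepsilon)M$. Up to $o(1)$ in total variation, the decoder therefore has $\mathcal D=\mathcal R_{(1-2\varepsilon)\lambda}$ and $\lfloor\varepsilon M\rfloor$ further rows. Lemma 2 provides $\hat x$ from $\mathcal D$. Lemma 3 and (8) then give
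$$P_{\rm e}\le\operatorname{err}(Z,\mathcal R_{(1-2\varepsilon)\lambda})+o(1)\le\Pi_N\Big(\frac{1-2\varepsilon}{1+\varepsilon}\lambda\Big)+o(1).\qquad∎$$

Propositions 1 and 3 together prove (2).

### B. Sufficient Condition

**Proposition 4** (Sufficient conditions). *Let $RC>\mathcal H(x)$, and fix $\delta>0$.*

*(a) If $D\lambda\ge(1+\delta)\ln N$, then $P_{\rm e}=\Pi_N(\infty)+o(1)$.*

*(b) Suppose that the source is Markov, $1\le d<\infty$ and $\Pi_N(\infty)\to0$. If $dD\lambda\ge(1+\delta)\ln N$, then $P_{\rm e}\to0$.*

*Proof.* Part (a) follows from Proposition 3 and (6).

For (b), put $\tau=Qe^{-Ds}$. By Proposition 3, it suffices to show that $\Pi_N(s)\to0$ whenever $N\tau^d\to0$. Let $B(t,t')=\sum_z\sqrt{K(z\mid t)K(z\mid t')}$. By (5) and subadditivity of the square root, the probe laws for source symbols $t$ and $t'$ have Bhattacharyya coefficient at most $B(t,t')+\tau$. The union bound gives
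$$\Pi_N(s)\le U_N(\tau):=\sum_{\theta\ne\theta'}\sqrt{\Pr(\theta)\Pr(\theta')}\prod_{j:\theta_j\ne\theta'_j}\big(B(\theta_j,\theta'_j)+\tau\big).$$

We first treat $\tau=0$. By (3), a source word compatible with a given $x$ is determined by its first and last $m$ symbols, so there are at most $Q^{2m}$ such words. Hence
$$U_N(0)=\mathbb E\sum_{\theta\ne\theta'}\sqrt{\Pr(\theta\mid x)\Pr(\theta'\mid x)}\le Q^{4m}\sqrt{\Pi_N(\infty)}\to0. \tag{9}$$

View $(\theta,\theta')$ as a path whose states are pairs $(\sigma,\sigma')$ of $m$-words of positive probability. Appending $(t,t')$ has weight $\sqrt{\Pr(t\mid\sigma)\Pr(t'\mid\sigma')}$, multiplied by $B(t,t')+\tau$ if $t\ne t'$. The initial state has weight $\sqrt{\Pr(\sigma)\Pr(\sigma')}$, multiplied by the same factors for its $m$ positions. Then $U_N(\tau)$ is the total weight of the paths that visit an off-diagonal state. On the diagonal, the weights are those of the source chain.

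Let $T(\tau)$ be the weight matrix restricted to off-diagonal states. We claim that $T(0)$ has spectral radius less than one. Otherwise, the Perron–Frobenius theorem gives a state $i$ with $\limsup_nT(0)^n_{ii}>0$. This state ends a path of positive weight and length at least $m$, so its initial weight is positive. That contradicts (9).

Thus $\sum_nT(\tau)^n$ converges uniformly on some interval $[0,\tau_0]$ with $\tau_0>0$. The following total weights, summed over all lengths and endpoints, are finite and continuous there:

- $f_1(\tau)$, for initial off-diagonal segments up to the first diagonal state, including the initial weight;
- $f_2(\tau)$, for segments that leave the diagonal and do not return;
- $f(\tau)$, for excursions from the diagonal up to their first return.

We have $f_1(0)=f_2(0)=0$, since otherwise completing a segment along the diagonal would contradict (9). By (3), the weight of each excursion is a polynomial in $\tau$ with non-negative coefficients that is divisible by $\tau^d$. So $f(\tau)\le(\tau/\tau_0)^df(\tau_0)$.

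Paths that never meet the diagonal have total weight $o(1)$. Classify the other paths by the starting times of their excursions, and by the presence of an initial or final off-diagonal segment. Since the diagonal weights form a stochastic matrix,
$$U_N(\tau)\le o(1)+(1+f_1(\tau))(1+f(\tau))^N(1+f_2(\tau))-1.$$
This tends to zero when $N\tau^d\to0$. ∎

### C. Discussion and Numerical Results

Propositions 2 and 4, together with (6), give the following characterization.

**Corollary 1.** *Let $\mathcal H(\Theta)>0$, $RC\ne\mathcal H(x)$ and $\lambda/\ln N\to\kappa\in[0,\infty]$.*

*(a) For every stationary ergodic source and every $\kappa>1/D$,*
$$P_{\rm e}\to0\iff RC>\mathcal H(x)\ \text{ and }\ \Pi_N(\infty)\to0.$$

*(b) Suppose that $d=1$, or that the source is Markov with $d\ge1$. If $\kappa\ne1/(dD)$, then*
$$P_{\rm e}\to0\iff RC>\mathcal H(x),\quad \Pi_N(\infty)\to0\quad\text{and}\quad\kappa>\frac1{dD}.$$

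The condition $\Pi_N(\infty)\to0$ says that the source can be recovered from the readings themselves. It is automatic without sensing noise. It also follows from the disjointness assumption of [1], by typical-set decoding. Thus Proposition 4(a) contains the sufficient conditions of [1], and it reduces the number of non-zero coefficients from order $N^2$ to order $N\ln N$.

The table compares the two density requirements for noise that is uniform on the non-zero symbols. The last column is asymptotically exact when $d=1$.

| $Q$ | $\Pr(u\ne0)$ | Column weight required in [1] | Threshold $\ln N/D$ |
|---|---|---|---|
| 2 | 0.01 | $0.054\,M$ | $1.25\ln N$ |
| 2 | 0.1 | $0.278\,M$ | $2.50\ln N$ |
| 16 | 0.1 | $0.449\,M$ | $1.33\ln N$ |
| 256 | 0.1 | $0.585\,M$ | $1.16\ln N$ |

Source memory can lower the threshold by any integer factor. Take iid fair bits $X_n$, and regard $\Theta_n=(X_n,\dots,X_{n+d-1})$ as an element of $\mathbb F_{2^d}$. This Markov source has local distance $d$. Without noise, recovery succeeds for $R>1/d$ and $1/d<\kappa<1$, although whp the matrix has $N^{1-\kappa+o(1)}$ zero columns.

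## V. Conclusions and Future Work

Above the optimal compression ratio, a random sensing matrix with diverging column weight behaves, for exact recovery, like a memoryless Poisson repetition channel. This reduction holds for all stationary ergodic sources under both kinds of noise. It gives the exact sparsity threshold for Markov sources and for sources of local distance one.

For other sources, (2) still applies, but we have no closed form for the threshold. We also leave open the behavior exactly at the thresholds, zero-entropy sources with $RC<\mathcal H(x)$, and efficient decoding.

## Appendix A: Proof of Lemma 1

We first note that, for fixed $\varepsilon>0$ and large $N$, a hint can be generated exactly from $\mathcal S_{\varepsilon s}$.

If $p$ has full support, estimate each coordinate by maximum likelihood, breaking ties uniformly. The errors are iid and independent of $(\Theta,x)$, and their law is invariant under multiplication by non-zero constants. They are non-zero with probability at most $Qe^{-D\varepsilon s}=o(\rho)$. Adding symmetric noise gives a hint.

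If $p$ has a zero, output a coordinate when only one value has positive likelihood, and erase it otherwise. The erasures are iid and independent of $(\Theta,x)$, with probability at most $Qe^{-D_0\varepsilon s}=o(\rho)$. Further erasures give a hint.

### 1) Noise with a zero

Condition on the erased set $E$ of a hint. Whp $\rho N/2\le|E|\le2\rho N$. The rows of $\mathcal R_s$ split into three independent Poisson families, according to whether their support meets $E$ zero times, once, or at least twice.

Given the hint, the first family can be simulated. The second is equivalent to a Poisson number of probes of each $j\in E$, with mean $s(1-\gamma)^{|E|-1}=(1-o(1))s$. Probes outside $E$ can also be simulated. Applying this with $(1+\varepsilon)s$ and thinning proves (8).

For (7), split $\mathcal S_{(1+\varepsilon)s}$ to obtain $\mathcal S_s$ and two independent hints, with erased sets $E$ and $E'$. Simulate the first two families as above, and draw the coefficient vectors of the third. The set $E_1\subseteq E$ of coordinates they meet has expected size at most $s\gamma|E|^2=o(|E|)$. Thus $|E_1|\le|E\setminus E'|$ whp.

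Apply to these vectors a permutation of $E$, chosen uniformly among those that map $E_1$ into $E\setminus E'$. Given its size, $E\setminus E'$ is a uniform subset of $E$. After averaging over that subset, the permutation is uniform, so the law of the family is preserved up to $o(1)$ in total variation. Every coordinate of the permuted rows is known from one of the two hints, so their outputs can be simulated. This proves (7).

### 2) Noise with full support

**Step 1: a smooth criterion.** Fix an even integer $q\ge4$. For a probability vector $\pi$ on $\mathbb F_Q^N$, with Euclidean norm $\|\pi\|$, let
$$\Phi(\pi)=\Big(q^{-q}+\sum_\theta\pi_\theta^q\Big)^{1/q}+\frac{\|\pi\|^2}q.$$
Since $\|\pi\|_q\le(\max\pi)^{1-1/q}\le\max\pi+1/q$,
$$\max\pi\le\Phi(\pi)\le\max\pi+3/q. \tag{10}$$
The Hessian of $\Phi$ is at least $2I/q$. On the simplex, the first three derivatives of $\sum_\theta\pi_\theta^q$ have operator norm at most $q^3$. Those of $\Phi$ are therefore bounded in terms of $q$ alone.

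Below, $\lesssim$ hides constants depending only on $p,Q,q$. A term is *negligible* if it decays faster than every power of $N$.

Let $\langle\cdot\rangle$ denote expectation given $(Z,\mathcal S_{s_1},\mathcal R_{s_2})$. Let $V$ be the unit vector indexed by $\Theta$, so that $\pi=\langle V\rangle$ is the posterior. Put $F(s_1,s_2)=\mathbb E\Phi(\pi)$. We will show that, uniformly in $s_1$ and $s_2$,
$$|\partial_2F-\partial_1F|\lesssim k^{-1}\partial_1F+k^{-5}. \tag{11}$$

**Step 2: the gain from one observation.** Let $G(a)$ be the conditional expected increase of $\Phi(\pi)$ from one further observation with coefficient vector $a$. Differentiating the Poisson weights gives
$$\partial_1F=\sum_j\mathbb E\,\mathbb E_bG(b\mathbf 1_j),\qquad \partial_2F=\gamma^{-1}\mathbb E\,\mathbb E_aG(a).$$
Subtracting $a\cdot Z$ from the new output leaves $z=a\cdot\xi+u$. Suppressing the dependence on $z$, set
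$$n_a=\langle p(z-a\cdot\xi)\rangle\ge\min p,\qquad c_a=\langle(V-\pi)\,p(z-a\cdot\xi)\rangle.$$
The outcome $z$ has probability $n_a$ and changes the posterior to $\pi+c_a/n_a$. Since $\sum_zc_a=0$, Taylor's formula gives
$$G(a)=\sum_zH_a[c_a,c_a],\qquad H_a=\frac1{n_a}\int_0^1(1-t)\,\nabla^2\Phi\Big(\pi+\frac{tc_a}{n_a}\Big)dt.$$
With $\mu_j=\langle1\{\xi_j\ne0\}\rangle$, the bounds of Step 1 imply
$$H_a\succeq I/q,\qquad\|H_a\|\lesssim1,\qquad\|H_a-H_{a'}\|\lesssim\sum_{j:a_j\ne a'_j}\mu_j. \tag{12}$$

**Step 3: a basis adapted to the hint.** On $\mathbb F_Q$, let $\psi_0=1$ and, for $b\ne0$, let $\psi_b(t)=\rho\,\nu(t-b)/\nu(t)$. The latter equals $1$ at $b$, $\rho^2$ at $0$, and $\rho$ elsewhere. For $v\in\mathbb F_Q^N$, define
$$\psi_v(\xi)=\prod_j\psi_{v_j}(\xi_j),\qquad h_v=\langle\psi_v\rangle\in(0,1],\qquad g_v=\langle(V-\pi)\psi_v\rangle.$$
Also put $\Delta_j^2=\sum_{b\ne0}\|g_{b\mathbf 1_j}\|^2$ and $W=\sum_j\Delta_j^2$.

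The function $t\mapsto\mathbb E_b\sum_zp(z-bt')p(z-bt)$ equals $\sum p^2$ at $t=t'$. Elsewhere it equals $(1-\sum p^2)/(Q-1)$, which is smaller because $p$ is not uniform. So, up to an additive constant, each $\psi_b$ is a bounded linear combination of the functions $t\mapsto p(z-b't)$ with $b'\ne0$. With (12), this yields
$$\mathbb EW\lesssim\partial_1F. \tag{13}$$

**Step 4: terms of higher order.** Let $\zeta=18Qk\gamma$, so that $\zeta\to0$ and $\zeta\rho N\lesssim k^{-4}$. We claim that
$$\mathbb E\sum_{|v|\ge2}\zeta^{|v|}\|g_v\|^2\lesssim k^{-3}\gamma\,\mathbb EW+\text{negligible}. \tag{14}$$

Condition on the rows and probes, and let $P(Z)>0$ be the conditional pmf of the hint. Regard $\pi,h_v,g_v$ as functions of $Z$. We have
$$\psi_v(x-Z)\,\nu^{\otimes N}(x-Z)=\rho^{|v|}\,\nu^{\otimes N}(x-Z-v).$$
Bayes' rule then gives a discrete analogue of Tweedie's formula [14]:
$$h_v(Z)=\rho^{|v|}\frac{P(Z+v)}{P(Z)},\qquad g_v(Z)=h_v(Z)\big(\pi(Z+v)-\pi(Z)\big). \tag{15}$$

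For $j\in\operatorname{supp}v$, split $v=v^-+v^0+v^+$ into its parts before, at and after position $j$. Write $Z'=Z+v^-$ and $Z''=Z'+v^0$. Telescoping (15) gives
$$g_v(Z)=\sum_{j\in\operatorname{supp}v}h_{v^-}(Z)\,g_{v^0}(Z')\,h_{v^+}(Z'').$$
By Cauchy–Schwarz, together with $|v|\le2^{|v|-1}$, $h^2\le h$ and (15),
$$P(Z)\|g_v(Z)\|^2\le2^{|v|-1}\sum_{j\in\operatorname{supp}v}\rho^{|v^-|}P(Z')\,\|g_{v^0}(Z')\|^2\,h_{v^+}(Z'').$$

Multiply by $\zeta^{|v|}$, and sum over $Z$ and $|v|\ge2$. For fixed $Z'$ and $v^0$, enlarge the sum to all pairs $(v^-,v^+)\ne(0,0)$. Since $\sum_{b\ne0}\psi_b(t)\le1\{t\ne0\}+Q\rho$,
$$\sum_{(v^-,v^+)\ne(0,0)}(2\zeta\rho)^{|v^-|}(2\zeta)^{|v^+|}\psi_{v^+}(\xi)\le\Xi:=e^{2\zeta(|\xi|+2Q\rho N)}-1.$$
The conditional version of the left side of (14) is therefore at most
$$\zeta\sum_{Z'}\sum_{|v^0|=1}P(Z')\,\|g_{v^0}(Z')\|^2\,\langle\Xi\rangle_{Z''}, \tag{16}$$
where $\langle\cdot\rangle_{Z''}$ is the posterior expectation when the hint equals $Z''$.

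Split $\Xi$ according to the event $\mathcal B=\{|\xi|>2Q\rho N\}$. Outside $\mathcal B$ we have $\Xi\lesssim k^{-4}$. After averaging, this part contributes $\lesssim\zeta k^{-4}\mathbb EW\lesssim k^{-3}\gamma\,\mathbb EW$.

For the other part, (15) gives $P(Z')\|g_{v^0}(Z')\|^2\le2P(Z'')$. Its contribution to (16) is thus at most $2\zeta QN\,\mathbb E[\Xi1_{\mathcal B}]$. The weight $|\xi|$ is binomial with mean at most $Q\rho N$, so $\mathbb E\Xi^2\lesssim1$ and $\Pr(\mathcal B)\le e^{-Q\rho N/3}$. Because $k=O(\ln N)$, this contribution is negligible. This proves (14).

**Step 5: linearization of a row.** Fix $z$. Write $a^j=a_j\mathbf 1_j$, $c_j=c_{a^j}$ and $\bar c=\sum_jc_j$, and let $S=\operatorname{supp}a$.

The basis $(\psi_b)$ is within $O(\rho)$ of the basis formed by $1$ and the indicators of the non-zero elements. Its dual functionals are therefore $\delta_0$ and $\delta_b-\delta_0$, up to signed measures of total variation norm at most $C_0\rho$, where $C_0$ depends only on $Q$. In particular,
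$$\|c_j\|\lesssim\Delta_j1\{j\in S\},\qquad \mathbb E_a\|\bar c\|^2\lesssim\gamma W+\gamma^2NW\lesssim k\gamma W. \tag{17}$$

Expand $p(z-a\cdot\xi)$ and each $p(z-a_j\xi_j)$ in the product basis on $S$. Since $g_0=0$, this gives $c_a-\bar c=\sum\alpha_vg_v$, summed over non-zero $v$ supported in $S$. For large $N$, the tensor products of the dual functionals give
$$|\alpha_v|\le3^{|v|}(1+C_0\rho)^{|S|}\le3^{|v|}e^{|S|/k}\qquad(|v|\ge2).$$
For $v=b\mathbf 1_j$, replacing the functionals at the other coordinates by $\delta_0$ yields exactly the coefficient of $p(z-a_j\xi_j)$. Hence
$$|\alpha_v|\le3\big((1+C_0\rho)^{|S|}-1\big)\lesssim k\rho\,e^{|S|/k}\qquad(|v|=1).$$

Apply Cauchy–Schwarz with the weights $(Qk)^{-|v|}$, whose sum over vectors supported in $S$ is at most $e^{|S|/k}$. Then use $\mathbb E_a[e^{3|S|/k};\operatorname{supp}v\subseteq S]\lesssim(2\gamma)^{|v|}$. The result is
$$\mathbb E_a\|c_a-\bar c\|^2\lesssim(k\rho)^2\zeta W+\sum_{|v|\ge2}\zeta^{|v|}\|g_v\|^2.$$
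By (14),
$$\mathbb E\,\mathbb E_a\|c_a-\bar c\|^2\lesssim k^{-3}\gamma\,\mathbb EW+\text{negligible}. \tag{18}$$

**Step 6: comparison of the gains.** Write $H_a[c_a,c_a]-\sum_jH_{a^j}[c_j,c_j]=I_1+I_2+I_3$, where
$$I_1=H_a[c_a,c_a]-H_a[\bar c,\bar c],$$
$$I_2=\sum_j(H_a-H_{a^j})[c_j,c_j]+\sum_{i\ne j}(H_a-H_0)[c_i,c_j],\qquad I_3=\sum_{i\ne j}H_0[c_i,c_j].$$

For the first term, $|I_1|\lesssim k^2\|c_a-\bar c\|^2+k^{-2}\|\bar c\|^2$. By (17) and (18), its mean is $\lesssim k^{-1}\gamma\,\mathbb EW$, up to a negligible term.

For the second, put $\bar w=\sum_j\mu_j=\langle|\xi|\rangle$. By (12), (17) and Cauchy–Schwarz,
$$\mathbb E_a|I_2|\lesssim\gamma^2\bar wW+\gamma^2\sum_{i\ne j}\Delta_i\Delta_j(\mu_i+\mu_j+\gamma\bar w)\lesssim\gamma W\big(\gamma\bar w+\gamma\sqrt{N\bar w}+\gamma^2N\bar w\big).$$
When $\bar w\le3Q\rho N$, this is $\lesssim k^{-2}\gamma W$. Since $\bar w\le2Q\rho N+N\langle1_{\mathcal B}\rangle$, the opposite event has negligible probability. The bound is always polynomial in $N$, so that event contributes a negligible amount.

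For the third, independence of the $a_j$ gives $|\mathbb E_aI_3|\lesssim\|\mathbb E_a\bar c\|^2+\gamma^2W$. The average $\mathbb E_bp(z-bt)$ depends only on whether $t=0$. Therefore
$$\mathbb E_a\bar c=\gamma\,\frac{1-Qp(z)}{Q-1}\,\big\langle(V-\pi)(|\xi|-\mathbb E|\xi|)\big\rangle,$$
and $\mathbb E\|\mathbb E_a\bar c\|^2\lesssim\gamma^2\operatorname{Var}|\xi|\lesssim\gamma k^{-5}$.

Sum these bounds over $z$, divide by $\gamma$, and use (13). This proves (11).

**Step 7: interpolation.** Put $s'=(1+\varepsilon/2)s$. By (11), for large $N$, each partial derivative of $F$ is at most $1+\varepsilon/2$ times the other, plus $O(k^{-5})$. Integrating along the segments from $(s,0)$ to $(0,s')$ and from $(0,s)$ to $(s',0)$ gives
$$F(0,s')\ge F(s,0)-O(k^{-4}),\qquad F(s',0)\ge F(0,s)-O(k^{-4}).$$
Use (10), and let first $N$ and then $q$ tend to infinity. We obtain
$$\operatorname{err}(Z,\mathcal R_{s'})\le\operatorname{err}(Z,\mathcal S_s)+o(1),\qquad \operatorname{err}(Z,\mathcal S_{s'})\le\operatorname{err}(Z,\mathcal R_s)+o(1).$$
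The first inequality implies (8). The second implies (7), because $(Z,\mathcal S_{s'})$ can be generated from $\mathcal S_{(1+\varepsilon)s}$. ∎

## Appendix B: Proof of Lemma 2

As in [1], we separate error patterns of small and large weight.

(i) Let $|v|=t$. By (4), $\Pr(a\cdot v\ne0)\ge\frac14\min(1,\gamma t)$, and a non-zero value of $a\cdot v$ is uniform. Thus
$$\Pr\{L(v)\ge L(0)\}\le\mathbb E\sqrt{L(v)/L(0)}=\big(1-D\Pr(a\cdot v\ne0)\big)^n\le e^{-Dn\min(1,\gamma t)/4}.$$
There are at most $(eQN/t)^t$ vectors of weight $t$. The range $Ne^{-ck}<t\le1/\gamma$ contributes at most $\sum_{t\ge1}(eQe^{ck-Dn\gamma/4})^t$, which tends to zero. The range $1/\gamma<t\le N/\sqrt k$ contributes at most $e^{o(N)-Dn/4}$, which also tends to zero.

(ii) For $|v|>N/\sqrt k$, (4) shows that the vector $(u_i-a_i\cdot v)_i$ takes any given value with probability at most $(Q^{-1}+e^{-\sqrt k})^n$. At most $e^{n(H(p)+\varepsilon)}$ noise vectors have probability at least $e^{-n(H(p)+\varepsilon)}$, and whp the true noise vector is one of them. So the probability that some such $v\in\mathcal T-x$ satisfies $L(v)\ge L(0)$ is at most
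$$o(1)+e^{Nh}e^{n(H(p)+\varepsilon)}\big(Q^{-1}+e^{-\sqrt k}\big)^n.$$
This tends to zero for small $\varepsilon$. Combining with (i) proves (ii). ∎

## Appendix C: Proof of Lemma 3

Put $w=\lfloor\rho^2N\rfloor$. Whp $|\hat x-x|\le w$. In that case, the Hamming ball $\mathcal U$ of radius $2w$ around $\hat x$ contains the ball of radius $w$ around $x$, and is contained in the ball of radius $3w$ around $x$.

### 1) Noise with a zero

We adapt the stopping-set argument of [15], using the $n=\lfloor\varepsilon M\rfloor$ new rows. Call a set $T$ *stopping* if there is a vector $v$ with support $T$ such that $p(u_i-a_{ij}v_j)>0$ whenever row $i$ meets $T$ only at $j$. A union of stopping sets is stopping. The support of any $v$ with $L(v)>0$ is stopping.

For $w<t\le3w$ we have $(1-\gamma)^{t-1}\ge1/2$ and $\ln(N/t)=O(\ln k)$. The expected number of stopping sets of size $t$ is at most
$$(eQN/t)^te^{-n\gamma D_0t/2}\le e^{-t}$$
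for large $N$. Whp there are none in this range. Taking unions one set at a time shows that all stopping sets of size at most $3w$ then have a union of size at most $w$.

Let $E_0$ be the union of the supports of the vectors $v$ with $|v|\le3w$ and $L(v)>0$. It is independent of $(\Theta,x,\mathcal D)$, it is uniform given its size, and whp $|E_0|\le w$. Whp, the candidates of positive likelihood in $\mathcal U$ are exactly the corresponding vectors $x+v$. They disagree exactly on $E_0$ and equal $x$ elsewhere, so the decoder knows $E_0$ and $x$ outside it.

Draw an independent $\mathrm{Bin}(N,\rho)$ variable, which whp exceeds $w$. Enlarge $E_0$ uniformly at random to that size, and erase the enlarged set. The result is the required $\widetilde Z$.

### 2) Noise with full support

Divide the new rows into 14 pairs of batches of equal size. Each pair will produce one copy of $x$ through a symmetric channel.

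With the first batch, choose $\tilde x$ uniformly among the likelihood maximizers in $\mathcal U$. Let $\tilde v$ be a uniform maximizer of $L(v)$ over $|v|\le3w$. By Lemma 2(i), whp all maximizers of the latter kind have weight at most $w$. We can therefore couple the choices so that $\tilde x=x+\tilde v$ whp, and we replace $\tilde x$ by $x+\tilde v$ in the analysis.

The vector $\tilde v$ is independent of $(\Theta,x,\mathcal D)$. Its law is invariant under permutations and non-zero scalings of the coordinates, so it is uniform given its weight $t$.

The second batch estimates $t$. By (4), given $\tilde v$, the residuals $y_i-a_i\cdot\tilde x$ are iid with law $\beta^tp+(1-\beta^t)\mathrm{Unif}$. This law depends only on $t$. The frequency of a symbol $z$ with $p(z)\ne1/Q$ estimates $\beta^t$ within $O_P(N^{-1/2})$. On $[0,w]$, the derivative of $t\mapsto\beta^t$ has modulus at least $\gamma/2$. We thus obtain $\hat t\in[0,w]$ with
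$$|\hat t-t|=O_P(\sqrt N/k).$$

Now add a uniform element of $\mathbb F_Q$ to each coordinate of $\tilde x$, independently with probability $\sigma$, where
$$(1-\sigma)\hat t+\sigma(1-1/Q)N=N/k.$$
Given $(t,\hat t)$, the resulting error vector is uniform given its weight. For $t\le w$, that weight is a sum of independent Bernoulli variables, with mean $N/k+O(|t-\hat t|)$ and variance $(1+o(1))N/k$.

A sum of independent Bernoulli variables with variance $\varsigma^2$ is within $O(1/\varsigma)$, in total variation, of a normal variable with the same mean and variance rounded to the nearest integer [16, Thm. 7.1]. Since $\sqrt N/k=o(\sqrt{N/k})$, the weight is within $o(1)$ of $\mathrm{Bin}(N,1/k)$. The error vector is therefore within $o(1)$ of iid symmetric noise with error probability $1/k$.

The 14 error vectors are independent of each other and of $(\Theta,x,\mathcal D)$. Take a coordinatewise plurality vote, breaking ties uniformly. Up to $o(1)$ in total variation, this gives iid symmetric noise with error probability at most $2^{14}k^{-7}=o(\rho)$. Adding symmetric noise produces $\widetilde Z$. ∎
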